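# Switching a Low-regret Seller On and Off

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange facing a publisher with regret $T^\gamma$ can win the publisher's inventory at close to the competing price. Since demand at an exchange comes and goes, we ask how many times it can give that inventory up and win it back. We show that if buying is alternately profitable and unprofitable over $k$ phases, the minimax regret of the exchange is $\Theta(T^{(k+\gamma)/(k+1)})$, uniformly in $k$, for every $\gamma\in(1/2,1)$. Sublinear regret is therefore possible exactly when $k=o(\log T)$. The lower bound holds even if the exchange knows the competing price, its future demand, and the publisher's algorithm. We also determine every combination of exponents that is attainable when $k$ is unknown.

## 1. Introduction

A publisher who must commit each impression to an ad exchange before learning what it will pay can delegate the choice to a bandit algorithm. Heidari et al. (2016) studied how an exchange should price against such a publisher. They found that her regret guarantee alone is enough to work with. If her regret is about $T^\gamma$, the exchange can buy almost all of her inventory at almost the competing price, with regret $\tilde O(T^{(1+\gamma)/2})$.

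In their model the inventory is either always worth buying or never worth buying. But advertising campaigns start and stop. An exchange may want a publisher's traffic this month, lose money on it next month, and want it again the month after. How many such reversals can it afford?

One might expect each reversal to cost about as much as the first. In fact the costs multiply. Suppose the publisher can afford to fall a further $b$ behind the policy "always use the exchange", and she uses this allowance to send a fraction $r$ of her traffic to the competitor. When the exchange offers a premium, she collects about $1/r$ dollars of it for each dollar she passes up. The exchange must either do without that fraction of the traffic or pay about $b/r$ to exhaust her allowance. Paying puts her $b/r$ ahead of the policy "always use the competitor", and this becomes her allowance when the exchange later wants her to leave. Over $k$ phases an allowance of $T^\gamma$ grows to $T^\gamma/r^k$. Balancing this against $rT$ suggests a regret of

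$$T^{\frac{k+\gamma}{k+1}}.$$

We prove that this is the minimax regret, up to a constant independent of $k$. For $\gamma$ near $1/2$, the exponents for $k=1,2,3$ are near $3/4$, $5/6$ and $7/8$. Logarithmically many phases already force linear regret. The upper bound comes from an algorithm that controls its share of the traffic (Sections 3, 4). The lower bound comes from a publisher who has low regret against all price sequences and reinvests her surplus in holdout tests (Section 5).

The same two constructions settle the case of unknown $k$. For a nonincreasing sequence $\epsilon_k\ge0$, one algorithm can have regret $O(T^{1-\epsilon_k})$ for every $k$ if and only if $\epsilon_1+\dots+\epsilon_{k-1}+2\epsilon_k\le1-\gamma$ for every $k$. In particular, no algorithm is optimal for two different values of $k$.

### 1.1. Related Work

We build on the model of Heidari et al. (2016), whose problem is the case $k=1$. In that case our bounds show that their exponent is tight, a point they left open. The same square-root rate appears in later work on principals with a fixed objective. Zhang et al. (2024) obtain it for steering learners to an equilibrium with payments. Lin & Chen (2025) obtain it for general principal-agent problems, with a matching lower bound in Bayesian persuasion. Their trade-off between the size and the frequency of the agent's mistakes is the one that compounds here.

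Negative regret is a known obstacle to influencing a learner. The closest result in spirit is due to Brown et al. (2023). They show that learning a Stackelberg strategy against a mean-based learner can take time exponential in the number of actions, and that adaptive regret avoids the blow-up. Their bound concerns learning an unknown game, whereas ours has two actions and nothing to learn. Zhang et al. (2026) learn an agent's utilities by gradient descent on payments, and use signals to separate the regret of different stages. Scheid et al. (2024) assume a regret bound on each batch of rounds. Camara et al. (2020) and Collina et al. (2024) allow changing states, under conditions on the agent that go beyond low external regret. Paes Leme et al. (2021) price against a changing valuation when responses are myopic.

Several of our tools are borrowed. The price update is projected gradient descent (Zinkevich, 2003), used to hold a target frequency as in Gibbs & Candès (2021). It is an additive relative of the heuristic of Heidari et al. (2016), and with target $1/2$ it is essentially the single-agent algorithm of Zhang et al. (2026). Our switching rule uses the cumulative sums of Page (1954). Spending a surplus over a baseline is the idea behind conservative bandits (Wu et al., 2016). Frontiers of adaptive exponents have been studied for other bandit problems, for example by Hadiji (2019).

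## 2. Model

In each round $t$, we (buyer A) and an outside option (buyer B) set prices $p_t^A,p_t^B\in[0,1]$. The seller picks $X_t\in\{A,B\}$ without seeing them, and then observes and receives $p_t^{X_t}$. For a set of rounds $I$, define her *credit* against $Z\in\{A,B\}$ by

$$C^Z(I)=\sum_{t\in I}\left(p_t^{X_t}-p_t^Z\right),$$

and write $C_t^Z$ for $C^Z(\{1,\dots,t\})$. Her regret is $R(t)=-\min(C_t^A,C_t^B)$.

Fix $\gamma\in(1/2,1)$. A *$(c,\gamma)$-seller* is a bandit algorithm with the following guarantee against any adaptive choice of the two price sequences: for every $t$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,

$$R(t)<c\,t^\gamma\log(1/\delta).\tag{1}$$

The outside prices are i.i.d. with unknown mean $\mu$, and we never see them. We know $\gamma$ and the horizon $T\ge2$, and after each round we see $a_t=\mathbf 1[X_t=A]$.

The new ingredient is that our value for the good is a sequence $v_1,\dots,v_T\in[0,1]$. It is fixed in advance, and $v_t$ is revealed to us in round $t$. An instance has *at most $k$ phases* if the rounds can be split into at most $k$ intervals, each of which is either *high* ($v_t\ge\mu$ throughout) or *low* ($v_t\le\mu$ throughout). We assume nothing about the lengths of the phases or the size of $|v_t-\mu|$.

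Our benchmark buys at price $\mu$ whenever that is profitable. With $y^+=\max(y,0)$, our regret is

$$\sum_{t=1}^T(v_t-\mu)^+-\sum_{t=1}^Ta_t(v_t-p_t^A)=\textbf{misallocation}+\textbf{extra-payment},\tag{2}$$

where

$$\textbf{misallocation}=\sum_{t=1}^T\left[(1-a_t)(v_t-\mu)^++a_t(\mu-v_t)^+\right],$$

$$\textbf{extra-payment}=\sum_{t=1}^Ta_t(p_t^A-\mu).$$

For a constant value $v>\mu$, this is the regret of Heidari et al. (2016). It never exceeds $2T$.

Hidden constants depend only on $c$ and $\gamma$. In statements about a *fixed* $k$, they may also depend on $k$ and on the exponents $\epsilon_j$.

## 3. Algorithm

The danger is that the seller builds up credit. If we bid zero throughout a low phase, for instance, she may gain enough credit against us to ignore us for a long time. We therefore try to keep her nearly indifferent at all times, even when this means quoting prices above our value.

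Algorithm 1 maintains a target share $x$ of the traffic. It raises the price after a rejection and lowers it after a sale, with steps that balance when our share is $x$. The target starts at $1/2$ and later alternates between values near $1$ and values near $0$.

Each change of target lets the seller multiply her credit, so we change it only on evidence that she could not have produced by spending credit. The counter $F$ measures the profit recently forgone at our own prices, and $G$ measures our recent losses. The parameters are rates $r_1,r_2,\ldots\in(0,1/2)$. We set $r_0=1/2$ and use the thresholds

$$H_j=\frac{T^\gamma\log^2T}{r_0r_1\cdots r_j}.$$

**Algorithm 1** Target Share Pricing Algorithm

```
 1: p ← 1/2, x ← 1/2, j ← 0, F ← 0, G ← 0
 2: for t = 1, ..., T do
 3:     Offer p; set a ← 1 if selected and a ← 0 otherwise
 4:     F ← max(0, F + (1 − a)(v_t − p))
 5:     G ← max(0, G + a(p − v_t))
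 6:     p ← the point of [0,1] nearest to p + (x − a)/√T
 7:     if x ≤ 1/2 and F > H_j then
 8:         j ← j + 1, x ← 1 − r_j, F ← 0, G ← 0
 9:     else if x ≥ 1/2 and G > H_j then
10:         j ← j + 1, x ← r_j, F ← 0, G ← 0
11:     end if
12: end for
```

## 4. Analysis

**Theorem 1** *Against any $(c,\gamma)$-seller, Algorithm 1 has the following guarantees.*

*(a) For every $k$ and $T$, there is a choice of rates for which the expected regret on every instance with at most $k$ phases is $O(T^{(k+\gamma)/(k+1)})$.*

*(b) Suppose $\epsilon_1\ge\epsilon_2\ge\dots\ge0$ satisfy*

$$\epsilon_1+\dots+\epsilon_{k-1}+2\epsilon_k\le1-\gamma\quad\text{for all }k\ge1.\tag{3}$$

*With $r_j=T^{-\epsilon_j}/3$, for every fixed $k$, the expected regret on every instance with at most $k$ phases is $O(T^{1-\epsilon_k})$.*

**Proof** Write $p_t=p_t^A$. The rounds played with a given value of $j$ form *epoch $j$*. Define

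$$D(I)=\sum_{t\in I}(1-a_t)(\mu-p_t),\qquad P(I)=\sum_{t\in I}a_t(p_t-\mu),$$

and let $D_t,P_t$ be these sums over the first $t$ rounds. They are the credits $C^A,C^B$ with the outside price replaced by its mean, and $P_T$ is the extra payment. Let

$$M=\max_{0\le t\le T}\max(-D_t,-P_t).$$

We first bound $M$. As Zhang et al. (2026) also observe, an adversarial regret guarantee controls all earlier times at once. Given $y>0$, modify the prices so that both are zero after the first round in which $R(t)\ge y$. This freezes the seller's regret, so (1) applied to the modified prices gives

$$\Pr\left[\max_{t\le T}R(t)\ge cT^\gamma\log(1/\delta)\right]\le\delta.$$

The seller chooses before seeing $p_t^B$, so $C_t^A-D_t$ and $C_t^B-P_t$ are martingales with increments in $[-1,1]$. By the maximal form of Azuma's inequality, $M=O(T^\gamma\log(1/\delta))$ with probability at least $1-\delta$, for every $\delta\le1/2$. Hence $\mathbb E[M]=O(T^\gamma)$, and

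$$M+2\sqrt T\le T^\gamma\log^2T$$

except with probability $O(1/T)$. The exception contributes $O(1)$ to the expected regret, so assume the inequality holds. Then

$$K_j:=\frac{M+2\sqrt T}{r_0\cdots r_j}\le H_j\quad\text{for all }j.$$

We now bound, in turn, the seller's credit, the number of epochs, and the misallocation.

*The credit.* Consider an epoch with target $x$. For any $u\in[0,1]$, line 6 gives

$$(p_{t+1}-u)^2\le(p_t-u)^2-\frac{2}{\sqrt T}(a_t-x)(p_t-u)+\frac1T.$$

Summing over an interval $I$ inside the epoch,

$$\sum_{t\in I}(a_t-x)(p_t-u)\le\sqrt T.\tag{4}$$

For $u=\mu$ the left side equals $xD(I)+(1-x)P(I)$.

Let $W_t=M+\max(D_t,P_t)$. Suppose epoch $j$ begins after round $t_0$ and contains round $t$. Both $D_t+M$ and $P_t+M$ are nonnegative, and $\min(x,1-x)=r_j$. So (4) gives

$$r_jW_t\le x(D_t+M)+(1-x)(P_t+M)\le W_{t_0}+\sqrt T.$$

Since $r_j\le1/2$, this implies $W_t+2\sqrt T\le(W_{t_0}+2\sqrt T)/r_j$. Starting from $W_0=M$, induction shows that $D_t+M$ and $P_t+M$ lie in $[0,K_j]$ until the end of epoch $j$. For every interval $I$ that ends by then,

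$$|D(I)|\le K_j,\qquad|P(I)|\le K_j.\tag{5}$$

*The number of epochs.* The counter $F$ is the largest sum of $(1-a_t)(v_t-p_t)$ over a possibly empty suffix of the epoch so far. The counter $G$ is the same for $a_t(p_t-v_t)$. For any interval $I$,

$$\begin{aligned}\sum_{t\in I}(1-a_t)(v_t-\mu)&=\sum_{t\in I}(1-a_t)(v_t-p_t)-D(I),\\ \sum_{t\in I}a_t(\mu-v_t)&=\sum_{t\in I}a_t(p_t-v_t)-P(I).\end{aligned}\tag{6}$$

If line 8 ends epoch $j$, the first expression exceeds $H_j-K_j\ge0$ on some interval in that epoch. The epoch therefore contains a round with $v_t>\mu$. Likewise, an epoch ended by line 10 contains a round with $v_t<\mu$.

The two lines are executed alternately, so these rounds lie in distinct phases. Thus $j$ never exceeds $k$. Moreover, if epoch $k$ is reached, the last of these rounds lies in the final phase, and so does all of epoch $k$.

*The misallocation.* The phases and epochs together cut the horizon into at most $2k$ intervals. Call one of them *aligned* if its phase is high and $x>1/2$, or if its phase is low and $x<1/2$. By the previous paragraph, epoch $k$ is aligned if it exists.

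Suppose $I$ is not aligned, so that it lies in an epoch $j\le k-1$. If its phase is high, then $x\le1/2$, and line 7 ensures $F\le H_j+1$ throughout the epoch. If its phase is low, line 9 ensures $G\le H_j+1$. In either case, (5) and (6) bound the misallocation on $I$ by $H_j+1+K_j$.

Suppose $I$ is aligned and high, so that $x=1-r_j$. Its misallocation is at most

$$\begin{aligned}\sum_{t\in I}(1-a_t)(1-\mu)&\le r_j|I|+\sum_{t\in I}(x-a_t)(1-\mu)\\&=r_j|I|+\sum_{t\in I}(a_t-x)(p_t-1)-xD(I)-(1-x)P(I)\\&\le r_j|I|+\sqrt T+K_j,\end{aligned}$$

by (4) with $u=1$ and by (5). If $I$ is aligned and low, then $x=r_j$. Taking $u=0$ bounds its misallocation by

$$\sum_{t\in I}a_t\mu\le r_j|I|+\sum_{t\in I}(a_t-x)p_t-xD(I)-(1-x)P(I)\le r_j|I|+\sqrt T+K_j.$$

The extra payment is at most $K_k$ by (5). Altogether the regret is at most $T\max_{1\le j\le k}r_j+O(k(H_{k-1}+K_k))$. Taking expectations,

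$$\mathbb E[\text{Regret}]\le T\max_{1\le j\le k}r_j+O\left(\frac{kT^\gamma(1+r_k\log^2T)}{r_1\cdots r_k}\right).\tag{7}$$

For (a), let $s=T^{-(1-\gamma)/(k+1)}$. The claimed bound is $O(Ts)$, which is trivial if $s\ge1/8$. Otherwise set $r_j=4s$ for all $j\ge1$. Since $T^\gamma=Ts^{k+1}$, the bound (7) is

$$O\left(Ts\left[1+k4^{-k}(1+s\log^2T)\right]\right).$$

The inequality $e^{-y}\le2/y^2$ gives $s\log^2T\le2(k+1)^2/(1-\gamma)^2$, so the bracket is bounded uniformly in $k$.

For (b), the claim is trivial if $\epsilon_k=0$. Otherwise $r_k\log^2T=O(1)$, and (7) is $O(T^{1-\epsilon_k}+T^{\gamma+\epsilon_1+\dots+\epsilon_k})$. By (3) this is $O(T^{1-\epsilon_k})$. ■

## 5. A Worst-case Seller

We now show that both parts of Theorem 1 are optimal. The seller we construct depends on $T$ and $k$, but not on the buyer's algorithm, and she uses only bandit feedback.

**Theorem 2** *There are constants $c_0,T_0$, depending only on $\gamma$, such that the following hold for all $c\ge c_0$.*

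*(a) For every $T\ge T_0$ and every $k$, there are a $(c,\gamma)$-seller and an instance with at most $k$ phases on which every buyer has expected regret $\Omega(T^{(k+\gamma)/(k+1)})$. The buyer may randomize, and may know both the instance and the seller's algorithm.*

*(b) Let $\epsilon_1\ge\epsilon_2\ge\dots\ge0$. Suppose that one pricing algorithm has, for every fixed $k$, expected regret $O(T^{1-\epsilon_k})$ against all $(c,\gamma)$-sellers on all instances with at most $k$ phases. Then (3) holds.*

We use the anytime version of EXP3-IX as a subroutine. By Theorem 1 of Neu (2015), with two arms and adaptive rewards in $[0,1]$, for every $n$ and $\delta\in(0,1)$, its regret after $n$ rounds is at most $12\sqrt n\log(2/\delta)$ with probability at least $1-\delta$.

The seller is built from *holdout tests*. A test has a control $Z\in\{A,B\}$, a rate $r\in(0,1/2]$, and a goal $h>0$. In each round the seller draws an independent coin $z_t\in\{0,1\}$ with mean $r$. If $z_t=1$ she selects $Z$, and we call this a *control round*. Otherwise she follows a copy of EXP3-IX that starts with the test and sees only the non-control rounds.

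After the rounds $I$ of the test, she estimates her credit against $Z$ by

$$\hat C(I)=\sum_{t\in I}(1-z_t/r)\,p_t^{X_t}.$$

The test is *completed* as soon as $\hat C(I)\ge h$. The next lemma says that a test turns credit against the other buyer, denoted $\bar Z$, into credit against $Z$ at a ratio of order $1/r$.

**Lemma 3** *Run a test for at most $T$ rounds against arbitrary adaptive prices, and let $\delta\in(0,1/2]$. There is $\Delta=O\big((\sqrt T+T/(rh))\log(T/\delta)\big)$ such that, with probability at least $1-\delta$, every initial segment $I$ of the test satisfies*

$$C^Z(I)\ge-\Delta,\qquad C^{\bar Z}(I)\ge-2rh-\Delta,$$

*and also $C^Z(I)\ge h/2-\Delta$ if $I$ completes the test.*

**Proof** Apply the EXP3-IX bound and Azuma's inequality, with a union bound over times. With probability at least $1-\delta/2$, the regret of the copy and the quantities

$$\Big|\sum_{t\in I}(z_t-r)p_t^Z\Big|,\qquad\Big|\sum_{t\in I}(z_t-r)(p_t^{\bar Z}-p_t^Z)\Big|$$

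are at most some $\xi=O(\sqrt T\log(T/\delta))$ for all initial segments $I$.

Control rounds contribute nothing to $C^Z$, so $C^Z(I)\ge-\xi$. Comparing the copy with $\bar Z$ gives

$$C^Z(I)\ge\sum_{t\in I}(1-z_t)(p_t^{\bar Z}-p_t^Z)-\xi\ge(1-r)\big(C^Z(I)-C^{\bar Z}(I)\big)-2\xi.$$

Hence $(1-r)C^{\bar Z}(I)\ge-rC^Z(I)-2\xi$. The error of the estimate is

$$\hat C(I)-C^Z(I)=\sum_{t\in I}Y_t,\qquad Y_t=(1-z_t/r)\,p_t^Z.$$

The estimate rises by at most $1$ per round, so $\hat C(I)\le h+1$ and $rC^Z(I)\le r(h+1)+\xi$. Since $r\le1/2$, we obtain $C^{\bar Z}(I)\ge-2rh-1-6\xi$.

For the last claim, note that $Y_t\le1$, and that conditionally on the past it has mean zero and second moment at most $1/r$. Because $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\lambda\sum_{t\in I}Y_t-\lambda^2|I|/r)$ is a supermartingale for $\lambda\in(0,1]$. Take $\lambda=\min(1,rh/(2T))$. By Ville's inequality, with probability at least $1-\delta/2$, all $I$ satisfy

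$$\sum_{t\in I}Y_t\le\frac h2+\Big(1+\frac{2T}{rh}\Big)\log\frac2\delta.$$

Together with $\hat C(I)\ge h$, this proves the claim. ■

**Proof of Theorem 2** Let $T$ be large, and assume for now that $k\le k_0:=\lfloor(2\gamma-1)\log_2T\rfloor$. Fix an integer $m$ with $1\le m\le\log_2T$, to be chosen later.

*The instance.* Put $L=\lfloor T/(2k)\rfloor\ge T/(4k)$. The horizon consists of a warm-up of $T-kL\ge T/2$ rounds, followed by $k$ blocks of length $L$. Let $Z_j=B$ if $k-j$ is even, and $Z_j=A$ otherwise. The outside price is always $1/2$. In block $j$ our value is $1$ if $Z_j=B$ and $0$ if $Z_j=A$. The warm-up has the same value as block 1.

This instance has $k$ phases. Each selection of $Z_j$ in block $j$ adds $1/2$ to the misallocation, and the extra payment equals $C_T^B$.

*The seller.* She runs EXP3-IX during the warm-up and sets $b_0=b_1=T^\gamma$. In block $j$ she runs tests with control $Z_j$, indexed $i=m,m-1,\dots,1$, starting each when the previous one is completed. Their rates and goals are

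$$\rho_i=2^{i-m-1},\qquad h_{j,i}=\frac{b_j}{4i(i+1)\rho_i}.$$

If she completes all of them, she runs a fresh EXP3-IX for the rest of the block. A test still running at the end of the block is abandoned. Let $i_j\in\{0,\dots,m\}$ be the number of tests of block $j$ that were not completed. She then sets

$$b_{j+1}=\frac{b_{j-1}}2+\frac12\sum_{i=i_j+1}^mh_{j,i}.\tag{8}$$

If play continues past round $T$, she starts another fresh EXP3-IX.

*She is a $(c,\gamma)$-seller.* In this step both price sequences are arbitrary and adaptive. By (8), $b_j\ge T^\gamma2^{-k/2}\ge\sqrt T$ for $j\le k$. Every test therefore has $T/(\rho_ih_{j,i})=O(\sqrt T\log^2T)$.

The first $T$ rounds contain $O(\log^2T)$ tests and plain runs of EXP3-IX. Apply Lemma 3 to each test, conditionally on its past. Apply the EXP3-IX bound at all times of each plain run. By a union bound, with probability at least $1-\delta$ all these bounds hold, and their error terms add up to at most

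$$\Lambda=O\big(\sqrt T\log^4T\,\log(T/\delta)\big)=O\big(T^\gamma\log(1/\delta)\big).$$

The constants here depend only on $\gamma$.

On this event we claim that, up to the errors accumulated so far, block $j$ starts with

$$C^{Z_j}+T^\gamma\ge b_{j-1}/2,\qquad C^{\bar Z_j}+T^\gamma\ge b_j.$$

This holds for $j=1$. During block $j$, again up to errors, the second quantity falls by at most $\sum_i2\rho_ih_{j,i}\le b_j/2$. The first stays at least $b_{j-1}/2$, and by (8) it ends at $b_{j+1}$ or more. Since $Z_{j+1}=\bar Z_j$, the claim follows by induction.

In particular, $R(t)\le T^\gamma+\Lambda$ throughout the blocks. There $t\ge T/2$, so (1) holds with a constant depending only on $\gamma$. The EXP3-IX bound gives (1) during the warm-up, and adding it to the bound on $R(T)$ gives (1) after round $T$.

Since $Z_k=B$, the argument also shows that $C_T^B\ge b_{k+1}-T^\gamma-\Lambda$. This holds with probability at least $1-\delta$ for every $\delta\le1/2$, so

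$$\mathbb E[C_T^B]\ge\mathbb E[b_{k+1}]-O(T^\gamma).$$

*The buyer's regret.* Put $\rho_0=0$. In every round of block $j$, the rate in use is at least $\rho_{i_j}$, where plain EXP3-IX counts as rate zero. The expected number of control rounds equals the expected sum of the rates. So the expected misallocation in block $j$ is at least $\frac L2\mathbb E[\rho_{i_j}]$, and by (2),

$$\mathbb E[\text{Regret}]\ge\mathbb E\Big[\frac L2\sum_{j=1}^k\rho_{i_j}+b_{k+1}\Big]-O(T^\gamma).\tag{9}$$

*Part (a).* Let $s=T^{-(1-\gamma)/(k+1)}$, and choose $m$ so that $r=2^{-m}$ lies in $(s/256,s/128]$. Since $s\ge T^{-1/4}$, we have $m\le\log_2T$ for large $T$. Note that $\rho_i\ge ir$ for all $i$. Define

$$\beta_1=T^\gamma,\qquad\beta_{j+1}=\frac{\beta_j}{32\cdot4^{i_j}r}.$$

We show by induction that $b_j\ge\beta_j$. If $i=i_j<m$, then test $i+1$ was completed. Using $(i+1)(i+2)\le4\cdot2^i$,

$$b_{j+1}\ge\frac{b_j}{8(i+1)(i+2)2^ir}\ge\frac{b_j}{32\cdot4^ir}\ge\beta_{j+1}.$$

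If $i_j=m$, then $\beta_{j+1}=r\beta_j/32$. This is at most $b_0/2$ when $j=1$, and at most $\beta_{j-1}/2\le b_{j-1}/2$ when $j\ge2$. In both cases (8) gives $b_{j+1}\ge\beta_{j+1}$.

Let $N=\sum_ji_j$. If $N\ge k$, the first term inside the expectation in (9) is at least $Lrk/2\ge Ts/2048$. If $N<k$, the second term is at least

$$T^\gamma(32r)^{-k}4^{-N}\ge T^\gamma(128r)^{-k}\ge T^\gamma s^{-k}=Ts.$$

The expected regret is therefore at least $Ts/2048-O(T^\gamma)$. This is $\Omega(Ts)$ because $Ts\ge T^{(1+\gamma)/2}$.

For $k>k_0$, use the construction with $k_0$ phases. It has $s\ge2^{-(1-\gamma)/(2\gamma-1)}$, so the regret is $\Omega(T)$.

*Part (b).* By (a), $\epsilon_1\le(1-\gamma)/2$, so $T^\gamma=o(T^{1-\epsilon_j})$ for every $j$. It suffices to prove (3) for those $k$ with $\epsilon_k>0$, since the remaining inequalities follow from these. Fix such a $k$, and take the seller above with $m=\lfloor\log_2T\rfloor$.

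For $j\le k$, consider the variant of the instance in which the value stays at its block-$j$ level until round $T$. It has $j$ phases. The buyer does not see future values, so the first $j$ blocks have the same distribution as in the original instance.

In the variant, the expected regret is $O(T^{1-\epsilon_j})$, the expected extra payment is at least $-O(T^\gamma)$, and every term of the misallocation is nonnegative. Hence $L\,\mathbb E[\rho_{i_j}]=O(T^{1-\epsilon_j})$, in the variant and so also in the original instance.

By Markov's inequality, with probability at least $1/2$ we have $\rho_{i_j}=O(T^{-\epsilon_j})$ for all $j\le k$. On this event $i_j<m$ for large $T$, and the last test completed in block $j$ has rate at most $\max(2\rho_{i_j},2^{-m})=O(T^{-\epsilon_j})$. By (8),

$$b_{j+1}=\Omega\big(b_jT^{\epsilon_j}/\log^2T\big).$$

Now (9) shows that the expected regret on the original instance is $\Omega(T^{\gamma+\epsilon_1+\dots+\epsilon_k}/\log^{2k}T)$. It is also $O(T^{1-\epsilon_k})$, and comparing exponents gives (3). ■

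Condition (3) makes ignorance of $k$ expensive. It implies $\sum_k\epsilon_k\le1-\gamma$, whereas the individually optimal values $(1-\gamma)/(k+1)$ have an infinite sum. Also, if $\epsilon_k$ takes its optimal value, then (3) forces $\epsilon_1=\dots=\epsilon_k$. An algorithm that is optimal for $k$ phases is thus suboptimal for every smaller number of phases.

## 6. Extensions

We consider three variations on the model: a competitor whose price changes, a cap on our offers, and stronger guarantees for the seller.

**A moving outside option** Let the outside prices be independent with unknown means $\mu_t$, fixed in advance, such that $V=\sum_t|\mu_{t+1}-\mu_t|\le T^{2\gamma-1}$. Define the regret and the phases with $\mu_t$ in place of $\mu$.

Theorem 1 still holds if line 6 uses the step size $\eta=T^{\gamma-1}$ in place of $1/\sqrt T$. Moving the comparator by $d$ changes $(p-u)^2$ by at most $2d$. So (4) holds both for constant comparators and for the sequence $\mu_t$, with right side

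$$\frac{1+2V}{2\eta}+\frac{\eta T}2\le2T^\gamma.$$

All identities in the proof hold term by term, so the rest is unchanged after replacing $\sqrt T$ by $2T^\gamma$.

In this model Theorem 2 holds even for a constant value $v=1/2$. Let the outside price be $0$ where the value was $1$, and $1$ where it was $0$. Control rounds still cost $1/2$, and the extra payment is still $C_T^B$. The same rates therefore apply when it is the competitor who causes the reversals.

**Offers above our value** With a constant value, Heidari et al. (2016) handle unprofitable inventory by capping the offer at $v$. With two phases, any buyer who keeps $p_t^A\le v_t$ has linear worst-case regret.

To see this, let $p_t^B=1/2$, and let $v_t$ be $0$ in the first half and $1$ in the second. In the second quarter, the seller runs a test with control A, rate $T^{\gamma-1}$ and goal $T/16$. If it is completed, she opens the second half with a test with control B, rate $1/2$ and goal $T/32$. At all other times she runs fresh copies of EXP3-IX. By Lemma 3, the first test costs her $O(T^\gamma)$ and, if completed, earns the $T/32$ that the second can cost. So she satisfies (1), as in Section 5.

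A capped buyer offers zero in the first half. The first test then has $\hat C=C^A$, and the EXP3-IX bound shows that it is completed with probability $1-o(1)$. The second test lasts at least $T/32$ rounds, each a control round with probability $1/2$. The expected misallocation is thus $\Omega(T)$, while the expected extra payment is at least $-O(T^\gamma)$.

**Stronger guarantees for the seller** Requiring low swap regret does not help us. With two options the swap regret is $(-C_t^A)^++(-C_t^B)^+\le2R(t)^+$, so the seller of Section 5 already has it.

A guarantee on every interval does help. Suppose that with probability $1-1/T$, both credits on every interval $I$ are at least $-\tilde O(|I|^\gamma)$. Let the outside price be $1/2$ and known, as in Theorem 2. Offer $1/2+\alpha$ in high phases and $1/2-\alpha$ in low ones. The seller then makes the unwanted choice $\tilde O(|I|^\gamma/\alpha)$ times in a phase $I$, so our regret is at most $\alpha T+\tilde O(k^{1-\gamma}T^\gamma/\alpha)$. With $\alpha=\frac12(k/T)^{(1-\gamma)/2}$ this is $\tilde O(T(k/T)^{(1-\gamma)/2})$, which is sublinear even for $k=T^{0.99}$.

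## 7. Future Directions

We determined the cost of repeatedly attracting and releasing a low-regret seller, whether or not the number of reversals is known. When $k$ is a constant multiple of $\log T$ the regret is linear, and our bounds do not identify its leading constant. Our lower bound also uses a seller designed for the purpose. It describes what the guarantee (1) can deliver, and particular algorithms such as EXP3 may be much cheaper to switch. Finally, an exchange usually buys from many publishers, and it would be interesting to know how much it can save by spreading its reversals among them.
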